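# POMDP Planning Without a Given Cover: Low-Dimensional Beliefs Cost About $|\mathcal S|^{2/3}$ Queries in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many simulator queries are needed to exploit a small reachable belief space when that space is not given. We construct POMDPs with $n$ states, two actions, one observation, effective horizon $O(\log n)$ and only $O(\log n)$ reachable beliefs. Any planner making $n^{2/3}/(\log_2 n)^6$ queries chooses a bad first action on one of them with probability at least $1/2-o(1)$, even if it knows the solution of the fully observed problem. The exponent is optimal. If the reachable beliefs span an unknown subspace of dimension $d$, then a near-optimal policy can be found with $n^{2/3}$ queries, up to a factor polynomial in $d$, $\log n$, the horizon, the inverse accuracy and the numbers of actions and observations. If instead they have an unknown $\delta$-covering of size $d$, with $\delta$ below an inverse polynomial in these parameters, the bound holds with $n^{2/3}+\delta n$ in place of $n^{2/3}$. The upper bounds concern queries and not running time.

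## 1 Introduction

Large Partially Observable Markov Decision Processes (POMDPs) are usually presented to a planner through a simulator [Silver and Veness, 2010]. A common explanation for their tractability is that the reachable beliefs occupy a small part of the probability simplex. Indeed, an explicitly given POMDP can be solved approximately in time polynomial in its size and the covering number of this set [Hsu et al., 2007].

Kim and Kurniawati [2025] combine these two ideas in Partially Observable Reference Policy Programming (PORPP). Their Theorem 2 states a loss bound for a sampling-based scheme that runs on a $\delta$-covering of the reachable beliefs. The number of states does not appear in the bound, and may be infinite. However, the analysed scheme is supplied with the covering and with a map that sends each updated belief to its nearest centre. The online solver receives neither, and works from sampled states. This leaves open what a small belief space is worth to a planner that must discover it.

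We answer this question when the belief space is low-dimensional or has a small, sufficiently fine covering. Write $n$ for the number of states.

Our first contribution is a family of POMDPs (Sect. 3.1) with $O(\log n)$ reachable beliefs on which every planner needs $n^{2/3}/\mathrm{polylog}\,n$ queries (Theorem 1). The usual argument for bounds of this kind is that the planner never draws the same state twice, and it stops at $\sqrt n$. Ours continues to hold when the planner sees polynomially many repeated states and adapts to them.

Our second contribution is a planner whose query count is $n^{2/3}$ times a polynomial in the dimension of the reachable beliefs and the remaining parameters (Theorem 2). It is given no basis, features or restricted model class. A sufficiently fine $\delta$-covering can replace the dimension assumption, at the cost of an additional term $\delta n$. With the remaining parameters polylogarithmic, the two theorems match up to logarithmic factors, both for dimension and for coverings with $\delta\le n^{-1/3}$ (Corollary 1).

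## 2 Background and Related Work

### 2.1 POMDP Preliminaries

We consider finite POMDPs $\langle\mathcal S,\mathcal A,\mathcal O,\mathcal Z,\mathcal T,R,\gamma,b_0\rangle$ with $n=|\mathcal S|$ and $|R|\le1$, and put $Q_{\max}=1/(1-\gamma)$. A policy $\pi$ maps action-observation histories to actions. Its value from $b_0$ is $V^\pi$, and the optimal value is $V^*$. The *loss* of a first action $a$ is $V^*-Q^*(b_0,a)$.

A planner knows $\mathcal S,\mathcal A,\mathcal O$ and $\gamma$. A *query* either draws a state from $b_0$, or submits any pair $(s,a)$ and receives a sampled next state, a sampled observation and $R(s,a)$. Planners may be adaptive and randomised.

Define matrices $T_{ao}(s',s)=\mathcal Z(o\mid s',a)\,\mathcal T(s'\mid a,s)$. They satisfy
$$\sum_o\|T_{ao}v\|_1\le\|v\|_1\qquad(v\in\mathbb R^{\mathcal S}).\tag{1}$$
The *unnormalised belief* of a history is given by $\beta_\emptyset=b_0$ and $\beta_{hao}=T_{ao}\beta_h$. Normalising the non-zero $\beta_h$ gives the set $\mathcal R_{b_0}$ of reachable beliefs.

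Let $\mathcal H_k(\pi)$ be the set of length-$k$ histories whose actions follow $\pi$, and write $R(v,a)=\sum_sv(s)R(s,a)$. The value of the first $H$ steps is
$$V_H^\pi=\sum_{k<H}\gamma^k\sum_{h\in\mathcal H_k(\pi)}R(\beta_h,\pi(h)).\tag{2}$$

### 2.2 Covering Numbers and Simulators

The *internal covering number* $\mathcal C^\circ_\delta$ is the least number of closed $\ell_1$-balls of radius $\delta$, centred in $\mathcal R_{b_0}$, that cover $\mathcal R_{b_0}$. We write $\dim\mathcal R_{b_0}$ for the dimension of the linear span of $\mathcal R_{b_0}$. Both quantities are at most $|\mathcal R_{b_0}|$. Covering numbers have been used to analyse planning [Hsu et al., 2007], learning [Zhang et al., 2012] and offline evaluation [Zhu and Lu, 2026]. Linear compression of a known POMDP is due to Poupart and Boutilier [2002].

Two general upper bounds apply to our query model. The trajectory trees of Kearns et al. [1999] need a number of queries that is independent of $n$ but exponential in the horizon. Lee et al. [2023] learn from trajectories whose states are revealed afterwards. Their leading term is polynomial in the horizon and linear in $n$, and they show that linear dependence is necessary in their setting. To our knowledge, no bound polynomial in the horizon and sublinear in $n$ was known under either of our assumptions.

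The closest lower bounds use combination locks [Krishnamurthy et al., 2016] in which each position of the lock is spread over many states. For agnostic policy learning, Krishnamurthy et al. [2025] prove that $2^{\Omega(H)}$ generative queries are needed on $2^{O(H)}$ states, where $H$ is the horizon. Li [2026] studies related locks under reset access. These works already show that simple latent structure can be hidden from a simulator, and we build on their idea. Our concern is the exact dependence on $n$.

### 2.3 Distribution Testing and POMDPs

Deciding whether two distributions on $n$ points are equal or a constant distance apart takes $\Theta(n^{2/3})$ samples [Batu et al., 2013; Valiant, 2011; Chan et al., 2014]. Tolerating a discrepancy $\delta$ introduces a term of order $\delta n$, up to logarithms [Canonne et al., 2022].

Neither direction transfers immediately to planning. A planner can restart from any state and reason backwards from rewards, so it might never need to compare two beliefs. Conversely, a low-dimensional belief space may contain exponentially many well-separated beliefs, each reached with tiny probability.

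We borrow two devices from this literature. The first is to mask rare elements by frequent ones, which we analyse in the information-theoretic style of Diakonikolas and Kane [2016]. The second is their method of flattening a distribution with a preliminary sample. Our planner also uses optimistic elimination [Jiang et al., 2017] and the determinant argument for barycentric spanners [Awerbuch and Kleinberg, 2008]. Related spanning arguments for partially observed models appear in Golowich et al. [2022] and Mahajan et al. [2023].

## 3 The Two-Thirds Exponent

### 3.1 Masked Funnels

For large $n$, set
$$L=\lfloor\tfrac23\log_2n\rfloor,\qquad m=\lfloor2^{3L/2}/L^3\rfloor,\qquad\gamma=1-\frac1{16L},$$
$$\lambda=2^{-L/2},\qquad\theta=\frac{\lambda}{8L},\qquad\rho_j=2^{-j}.$$
There are two actions, $0$ and $1$, and one observation. Layer $0$ consists of the initial state. Each of the layers $1,\dots,L$ has $m$ states. There are five further states, called *safe*, *coin*$_0$, *coin*$_1$, *win* and *lose*. Unreachable absorbing states bring the total to $n$.

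Draw a secret $\sigma\in\{0,1\}^L$ uniformly. Independently give each state of layer $j\ge1$ a type, which determines two weights.

| Type | Probability | Weight $u_j^+$ | Weight $u_j^-$ |
|---|---|---|---|
| hub | $\theta$ | $1/\lambda$ | $1/\lambda$ |
| live | $(1-\theta)\rho_j$ | $1/\rho_j$ | $0$ |
| dead | $(1-\theta)(1-\rho_j)$ | $0$ | $1/(1-\rho_j)$ |

Let $p_j^\pm$ be the distribution on layer $j$ proportional to $u_j^\pm$, or the uniform distribution if these weights all vanish. Let $G_j$ be the set of live states in layer $j$, and let $G_0$ consist of the initial state. The transitions are as follows.

- From $s$ in layer $j-1$, action $a$ draws the next state from $p_j^+$ if $s\in G_{j-1}$ and $a=\sigma_j$. Otherwise it draws from $p_j^-$.
- From layer $L$, a live state moves to *safe*. Any other state moves to a uniformly random coin state.
- From *safe*, both actions lead to *win*. From *coin*$_i$, action $i$ leads to *win* and the other action leads to *lose*.

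The states *win* and *lose* are absorbing, with rewards $1$ and $-1$. All other rewards are zero.

A *masked funnel* is a realisation in which every layer $j\ge1$ has between $\rho_jm/2$ and $2\rho_jm$ live states and between $1$ and $2\theta m$ hubs.

Intuitively, the live set halves at each layer, so the final live states are too rare to find by guessing. The chance that an uninformed planner has followed the secret halves at the same rate. Since $\rho_ju_j^++(1-\rho_j)u_j^-=1$ outside the hubs, its samples show no concentration on live states. Repeated states still carry some information about $\sigma$, but the hubs produce many more repetitions, which conceal it.

### 3.2 Lower Bound

**Theorem 1.** *For all sufficiently large $n$, the masked funnels have the following properties.*

1. *Each has at most $2L+5$ reachable beliefs.*
2. *All have the same initial belief, the same reward function and the same optimal action values in the fully observed problem.*
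3. *For every planner making at most $n^{2/3}/(\log_2n)^6$ queries, there is a masked funnel on which its first action has loss at least $Q_{\max}/2$ with probability at least $\frac12-O(L^{-1/2})$.*

*Proof.* See Sect. A of the Supplementary Material. ∎

### 3.3 Matching Upper Bound

We now turn to general POMDPs. Given an integer $d\ge1$, an accuracy $\varepsilon\in(0,1)$ and a failure probability $\alpha\in(0,1)$, put
$$H=\big\lceil Q_{\max}\ln(8Q_{\max}/\varepsilon)\big\rceil,$$
$$t=\max\{t_0,\ d,\ |\mathcal A|,\ |\mathcal O|,\ H,\ 1/\varepsilon,\ \log_2n,\ \ln(1/\alpha)\},$$
where $t_0$ is a sufficiently large absolute constant.

**Theorem 2.** *Suppose that either*

- *(a) $\dim\mathcal R_{b_0}\le d$, in which case we set $\delta=0$; or*
- *(b) $\mathcal C_\delta^\circ\le d$ for some $0\le\delta\le t^{-20}$.*

*There is a planner which, given $d,\delta,\varepsilon,\alpha$, makes at most*
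$$(n^{2/3}+\delta n)\,t^{O(1)}$$
*queries and, with probability at least $1-\alpha$, returns a policy with $V^\pi\ge V^*-\varepsilon$. It only simulates trajectories that start from $b_0$.*

*Proof.* See Sect. B of the Supplementary Material. ∎

**Corollary 1.** *Consider the $n$-state POMDPs in which $|\mathcal A|$, $|\mathcal O|$, $Q_{\max}$ and $\dim\mathcal R_{b_0}$ are at most $(\log_2n)^2$. The worst-case number of queries needed to find a first action of loss at most $1/2$, with probability at least $2/3$, is $n^{2/3}$ up to polylogarithmic factors. The same holds with $\mathcal C_\delta^\circ$ in place of the dimension, for any $0\le\delta\le n^{-1/3}$.*

*Proof.* For large $n$, both classes contain the masked funnels, which gives the lower bound. In Theorem 2, $t$ is polylogarithmic in $n$, so $\delta\le t^{-20}$ and $\delta n\le n^{2/3}$. The first action of an $\varepsilon$-optimal policy has loss at most $\varepsilon$. ∎

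### 3.4 Algorithm: Planning from Linear Relations

With $n^{2/3}$ samples we cannot in general estimate even one belief in $\ell_1$. We can, however, certify that a linear combination of beliefs is nearly zero. The planner discards every model that violates such a certificate.

A *probe* of depth $k$ is a function $q$ from length-$k$ histories to $\{-1,0,1\}$. Write $\beta(q)=\sum_hq(h)\beta_h$. A *basic probe* of a policy $\pi$ has the form
$$q(h)=\mathbf 1\{h\in\mathcal H_k(\pi)\}\,\operatorname{sign}\big(y^\top M_{a_ko_k}\cdots M_{a_1o_1}z\big),\qquad h=a_1o_1\cdots a_ko_k,\tag{3}$$
for some $y,z\in\mathbb R^d$ and some real $d\times d$ matrices $M_{ao}$.

The *extension* $q^{ao}$ has depth $k+1$. It equals $q(h)$ at $hao$ and vanishes on histories with any other last step. Thus $\beta(q^{ao})=T_{ao}\beta(q)$.

For a list $\Pi$ of policies, let $\mathcal F_k(\Pi)$ contain their basic probes of depth $k$ and all extensions of their basic probes of depth $k-1$. For a coefficient vector $c\in\mathbb R^{\mathcal F_k(\Pi)}$, write $\beta(c)=\sum_qc_q\beta(q)$.

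By counting repeated states, Lemma 5 computes upper confidence bounds $U_k(c)$ on $\|\beta(c)\|_1$, simultaneously for all $c$. It also computes estimates $\hat R(q,a)$ of $R(\beta(q),a)$. We use tildes for the quantities of a candidate POMDP with the same $\mathcal S,\mathcal A,\mathcal O,\gamma$ and rewards in $[-1,1]$. A candidate is *consistent* if
$$\|\tilde\beta(c)\|_1\le U_k(c)\quad\text{and}\quad|\tilde R(\tilde\beta(q),a)-\hat R(q,a)|\le t^{-6}\tag{4}$$
for all $k<H$ and all $c$, $q$ and $a$.

**Algorithm 1.**

1. Choose any policy $\pi_1$, and set $J=\lfloor t^4\rfloor$.
2. For $r=1,\dots,J-1$:
   - Compute $U_k$ and $\hat R$ for the list $(\pi_1,\dots,\pi_r)$ from fresh trajectories.
   - Maximise $\tilde V_H^\pi$ over policies and consistent candidates. Let $\pi_{r+1}$ be the maximising policy, or any policy if no candidate is consistent.
3. Estimate each $V_H^{\pi_r}$ to within $\varepsilon/8$ by simulation, and return the policy with the largest estimate.

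The consistent candidates form a compact set, so the maximum in step 2 is attained.

## 4 Discussion

**Consequences for PORPP.** Theorem 1 does not contradict Theorem 2 of Kim and Kurniawati [2025]. It measures the cost of that theorem's inputs. Given the reachable beliefs and the map between them, a masked funnel is a dynamic programme on at most $2L+5$ points. Without them, it takes about $n^{2/3}$ queries.

The bound applies to PORPP at every temperature and widening rate, with macro actions counted by their primitive steps. The only requirement is that its heuristics learn about the instance through counted queries. By part 2 of Theorem 1, they may also use the exact action values of the fully observed problem for free.

**The size of the example.** The number of beliefs in Theorem 1 is nearly minimal. A POMDP with $d$ reachable beliefs has an optimal controller with $d$ nodes. With two actions and one observation there are at most $(2d)^d$ such controllers, and each can be simulated. At polylogarithmic horizon and inverse accuracy, a lower bound of $n^{\Omega(1)}$ therefore requires $d=\Omega(\log n/\log\log n)$.

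**Enumeration.** The proof of Theorem 1 gives a lower bound of $\lfloor2^L/L^6\rfloor$ queries. On masked funnels, simulating all $2^L$ candidate secrets is thus optimal up to a polynomial in $L$.

## 5 Summary

When the other parameters are polylogarithmic, POMDPs with low-dimensional reachable beliefs have worst-case query complexity $n^{2/3}$, up to logarithmic factors. The same is true of POMDPs with a small $\delta$-covering for $\delta\le n^{-1/3}$.

Two questions remain. For coarser coverings the lower bound still holds, but we do not know whether the term $\delta n$ is necessary. Also, Algorithm 1 is not computationally efficient and its polynomial factors are large. We do not know whether its query bound can be attained in polynomial time.

---

# Supplementary Material

## A Proof of Theorem 1

Throughout this section, $L$ is sufficiently large.

### A.1 Beliefs and Values

The numbers of live states and hubs in each layer are binomial, with means $\Omega(2^{L/2}/L^3)$. By Chebyshev's inequality and a union bound, the construction yields a masked funnel with probability $1-O(1/L)$.

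Fix a masked funnel, and put $\nu_j=\prod_{i=1}^jp_i^+(G_i)$. Since $p_j^-(G_j)=0$, the belief at time $1\le j\le L$ is
$$\nu_{j-1}p_j^++(1-\nu_{j-1})p_j^-$$
if the actions were $\sigma_1,\dots,\sigma_j$, and is $p_j^-$ otherwise.

At time $L+1$, the belief gives mass $\nu\in\{0,\nu_L\}$ to *safe* and splits the rest equally between the coin states. At all later times it gives mass $(1+\nu)/2$ to *win* and $(1-\nu)/2$ to *lose*. This proves part 1.

An agent that sees the state can reach *win* surely from any layer. Every state-action pair in layer $j$ therefore has fully observed value $\gamma^{L+2-j}Q_{\max}$. The remaining states have fixed transitions. This proves part 2.

The bounds on the numbers of live states and hubs give
$$p_j^+(G_j)\ge\frac{m/2}{m/2+2\theta m/\lambda}=\frac1{1+1/(2L)},$$
so $\nu_L\ge e^{-1/2}$. Also $\gamma^{L+2}\ge7/8$. Hence
$$Q^*(b_0,\sigma_1)=\nu_L\gamma^{L+2}Q_{\max}\ge\tfrac12Q_{\max},\qquad Q^*(b_0,1-\sigma_1)=0.\tag{5}$$
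It remains to show that the planner cannot identify $\sigma_1$.

### A.2 Two Experiments

Let $N=\lfloor2^L/L^6\rfloor$. Then
$$n^{2/3}/(\log_2n)^6\le N\le2\lambda m/L^3.\tag{6}$$
We bound the planner's error averaged over the random construction. Queries outside layers $0,\dots,L$, and draws from $b_0$, have the same law in every instance, so the planner can simulate them itself. After fixing its random seed and padding its queries, we may assume that it is deterministic and makes exactly $N$ queries, all within these layers. Its *transcript* is the sequence of queries and answers.

**The real experiment.** Draw $\sigma$ and the types. Given these, draw independently for each layer $j\ge1$ an infinite i.i.d. *plus stream* from $p_j^+$, an infinite i.i.d. *minus stream* from $p_j^-$, and two lengths
$$\ell_j^+\sim\mathrm{Poi}\Big(\lambda\rho_j\sum_xu_j^+(x)\Big),\qquad\ell_j^-\sim\mathrm{Poi}\Big(\lambda(1-\rho_j)\sum_xu_j^-(x)\Big).$$
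The *record* of layer $j$ consists of the prefixes of the two streams with these lengths.

**The null experiment.** Draw $\sigma$ and the hubs as before. Generate streams and lengths in the same way, but replace both $u_j^+$ and $u_j^-$ by the weight that equals $1/\lambda$ on hubs and $1$ elsewhere. Then, independently for each layer, draw $G_j$ from its conditional law *in the real experiment* given the record just obtained.

This conditional law is well defined, because every record has positive real probability: all states might be hubs. It respects renaming of the states. It never places in $G_j$ a state that occurs in the recorded minus prefix.

**Lemma 1.** *The joint laws of the records and $(G_1,\dots,G_L)$ in the two experiments have total variation distance at most $4/\sqrt L$.*

*Proof.* For a state in layer $j$, let $k$ be its number of occurrences in the record, and let $i$ be the number of these in the plus prefix. By Poisson thinning and the independence of types, the pairs $(k,i)$ are independent across all states in both experiments.

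Write $\rho=\rho_j$, and set
$$y_k=(1-\theta)\frac{e^{-\lambda}\lambda^k}{k!},\qquad z_k=\theta\,\frac{e^{-1}}{k!}.$$
Let $f_k$ be the $\mathrm{Bin}(k,\rho)$ law. Let $g_k$ be the mixture of point masses at $k$ and $0$, with weights $\rho$ and $1-\rho$.

The null probability of $(k,i)$ is $(y_k+z_k)f_k(i)$, and the real probability is $y_kg_k(i)+z_kf_k(i)$. They agree for $k\le1$. For $k\ge2$,
$$\sum_i\frac{(g_k(i)-f_k(i))^2}{f_k(i)}=\rho^{2-k}+(1-\rho)^{2-k}-1\le2\rho^{2-k}.$$
Since $\lambda^2\le\rho$, the $\chi^2$-divergence of the real law from the null law is at most
$$\sum_{k\ge2}\frac{y_k^2}{z_k}\,2\rho^{2-k}\le\frac{2e\lambda^4}{\theta}\sum_{k\ge2}\frac{(\lambda^2/\rho)^{k-2}}{k!}\le\frac{4\lambda^4}\theta=32L\lambda^3.$$
The KL divergence is bounded by the $\chi^2$-divergence and adds over the $Lm$ states. Its total is at most $32L^2m\lambda^3\le32/L$.

In both experiments, each prefix is in uniformly random order given the counts, and the sets $G_j$ have the same conditional law given the records. Including these variables adds no divergence. Pinsker's inequality completes the proof. ∎

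### A.3 Adaptive Queries

Run the planner in either experiment as follows. A query $(s,a)$ in layer $j-1$ receives the next unread entry of a stream of layer $j$. This is the plus stream if $s\in G_{j-1}$ and $a=\sigma_j$, and the minus stream otherwise. Every query in layer $L$ receives a fresh uniformly random coin state.

In the real experiment, this is a faithful simulation until a state of $G_L$ is queried. Call a run *clean* if it never queries $G_L$ and never reads beyond a recorded prefix.

**Lemma 2.** *In the null experiment, the transcript is independent of $\sigma$. Moreover, if a state $x$ in layer $j\ge1$ is not an answer in the transcript, then*
$$\Pr\big[x\in G_j,\ |G_j|\le2\rho_jm\ \big|\ \text{transcript},\sigma\big]\le4\rho_j.$$

*Proof.* The *data* of a layer are its hubs, streams, lengths and live set. Different layers have independent data, all independent of $\sigma$.

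For $0\le j\le L$, let $\mathsf H_j$ be the null experiment modified so that answers in layers $j+1,\dots,L$ always come from the plus stream. Then $\mathsf H_L$ is the null experiment, and $\mathsf H_j$ never consults $G_j$.

For $j\ge1$, condition on $\sigma$, the coin flips, the data of all layers other than $j$, and the hubs of layer $j$. The two streams of layer $j$ are then independent and i.i.d. with a common law. In both $\mathsf H_j$ and $\mathsf H_{j-1}$, the stream read next is determined by the conditioning and the earlier answers. Each answer in layer $j$ is therefore a fresh draw from the common law. All other answers follow the same rule in both experiments.

Thus $\mathsf H_j$ and $\mathsf H_{j-1}$ give the same joint law to $\sigma$, the transcript and the data of layers $1,\dots,j-1$. Iterating, the null experiment and $\mathsf H_j$ give the same joint law to $\sigma$, the transcript and $G_j$. Since $\mathsf H_0$ never uses $\sigma$, the first claim follows.

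For the second claim, work in $\mathsf H_j$ and fix $\sigma$ and a transcript. Let $x,x'$ be states of layer $j$ that are not answers in it. Exchanging their names in the data of layer $j$ preserves the law of those data. It also preserves the event that this transcript occurs, because no entry that was read changes and $G_j$ is not consulted.

The probability in the statement is therefore the same for all non-answers in layer $j$. There are at least $m-N\ge m/2$ of them, and their probabilities sum to at most $2\rho_jm$. ∎

**Lemma 3.** *The null run is clean with probability $1-O(L^{-1/2})$.*

*Proof.* Let $E$ be the event that $|G_j|\le2\rho_jm$ and $\ell_j^-\ge N$ for all $j\ge1$. The first requirement holds with probability $1-O(L^{-1/2})$, by Sect. A.1 and Lemma 1. Each $\ell_j^-$ stochastically dominates $\mathrm{Poi}(\lambda m/2)$. Hence (6) and a Chernoff bound give $\Pr[E]=1-O(L^{-1/2})$.

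If a state is an answer in the transcript, call the first query that returned it its *parent*. On $E$, every entry read from a minus stream lies in the record, and so is not live. Consequently, on $E$, if $x\in G_j$ has parent $(s,a)$, then $s\in G_{j-1}$ and $a=\sigma_j$.

Fix a transcript and a state queried in layer $j$. Follow parents backwards until reaching a state $y$, in some layer $i\le j$, that is not an answer. The transcript determines $i$, $y$ and the $j-i$ actions along this path.

On $E$, the queried state can be live only if $y\in G_i$ and these actions equal $\sigma_{i+1},\dots,\sigma_j$. By Lemma 2, the conditional probability that $E$ holds and the queried state is live is at most
$$2^{-(j-i)}\cdot4\rho_i=4\rho_j.$$
For $i=0$ this uses only the independence of $\sigma$. If $X_j$ counts the queries at states of $G_j$, it follows that
$$\mathbb E[\mathbf 1_EX_j]\le4N\rho_j.$$
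In particular, $\Pr[E,\ X_L\ge1]\le4/L^6$.

The plus stream of layer $j$ is read at most $X_{j-1}$ times. Its recorded length stochastically dominates $\mathrm{Poi}(\Lambda_j)$, where $\Lambda_j=\lambda m\rho_j$. By (6),
$$\mathbb E[\mathbf 1_EX_{j-1}]\le8N\rho_j\le16\Lambda_j/L^3.$$

- If $\Lambda_j<L$, then $\Pr[E,\ X_{j-1}\ge1]\le16/L^2$.
- If $\Lambda_j\ge L$, then $\Pr[E,\ X_{j-1}>\Lambda_j/2]\le32/L^3$ and $\Pr[\ell_j^+<\Lambda_j/2]\le e^{-L/8}$.

In either case, $\Pr[E,\ X_{j-1}>\ell_j^+]=O(L^{-2})$. Summing over the layers proves the lemma. ∎

### A.4 Conclusion

Let $\hat a$ be the planner's action. By Lemmas 2 and 3, the event that the run is clean and $\hat a\ne\sigma_1$ has null probability at least $\frac12-O(L^{-1/2})$.

In both experiments, this event is the same function of $\sigma$, the coin flips, the records and the live sets. The secret and the coin flips are independent of the other variables. By Lemma 1, the event also has real probability at least $\frac12-O(L^{-1/2})$.

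A clean real run agrees with a run on the true simulator. Discarding realisations that are not masked funnels costs a further $O(1/L)$. After averaging over the planner's seed, some masked funnel therefore has
$$\Pr[\hat a\ne\sigma_1]\ge\tfrac12-O(L^{-1/2}).$$
Together with (5), this proves part 3. ∎

## B Proof of Theorem 2

Replace $\delta$ by $\max\{\delta,t^{-20}/n\}$. This does not increase the covering number or change the claimed query bound. From now on,
$$t^{-20}/n\le\delta\le t^{-20},\qquad\eta=t^{-6},\qquad N=\lceil t^{50}(n^{2/3}+\delta n)\rceil,\qquad K=t^7(1+n/N).$$
In particular, $K\delta\le2t^{-13}$.

### B.1 A Common Form for the Two Assumptions

**Lemma 4.** *There are an $n\times d$ matrix $B$ whose columns have $\ell_1$-norm at most one, a vector $z_\emptyset\in\mathbb R^d$ and $d\times d$ matrices $M_{ao}$ with the following property. Setting $z_{hao}=M_{ao}z_h$, every policy $\pi$ and every $k<H$ satisfy*
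$$\sum_{h\in\mathcal H_k(\pi)}\|z_h\|_\infty\le1,\qquad\sum_{h\in\mathcal H_k(\pi)}\|\beta_h-Bz_h\|_1\le H\delta.$$

*Proof.* If fewer than $d$ columns are needed, pad with zeros.

In case (a), the span of $\mathcal R_{b_0}$ is invariant under every $T_{ao}$. By Auerbach's lemma, it has a basis of $\ell_1$-unit vectors whose coordinate functionals have norm one. Use this basis for $B$, and let $z_h$ and $M_{ao}$ represent $\beta_h$ and $T_{ao}$ in it. Then $Bz_h=\beta_h$ and $\|z_h\|_\infty\le\|\beta_h\|_1$. The latter norms sum to one over $\mathcal H_k(\pi)$.

In case (b), let the columns $b^i$ of $B$ be the centres of the covering. Let $z_\emptyset$ be the coordinate vector of a centre nearest to $b_0$. Let column $i$ of $M_{ao}$ be $\|T_{ao}b^i\|_1$ times the coordinate vector of a centre nearest to the normalisation of $T_{ao}b^i$, or zero if $T_{ao}b^i=0$. The normalised belief is reachable because the covering is internal.

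The vectors $z_h$ are non-negative and have total mass one over $\mathcal H_k(\pi)$. In the identity
$$\beta_{hao}-Bz_{hao}=T_{ao}(\beta_h-Bz_h)+(T_{ao}B-BM_{ao})z_h,$$
the last terms therefore have total norm at most $\delta$. By (1) and induction, the total error at depth $k$ is at most $(k+1)\delta$. ∎

These objects are used only in the analysis.

### B.2 Estimating All Relations at Once

We use the following form of Warren's theorem [Goldberg and Jerrum, 1995]. If $s\ge D$, then $s$ real polynomials of degree at most $g\ge1$ in $D$ variables realise at most $(8egs/D)^D$ sign vectors in $\{-1,0,1\}^s$.

For $k<H$, expression (3) involves at most $(|\mathcal A||\mathcal O|)^H$ polynomials of degree at most $H+1$ in $|\mathcal A||\mathcal O|d^2+2d$ variables. Repeating polynomials if necessary to ensure $s\ge D$, we obtain
$$\ln|\mathcal F_k(\Pi)|\le t^{O(1)}\qquad\text{whenever }|\Pi|\le t^4.\tag{7}$$

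**Lemma 5.** *Let $1\le|\Pi|\le t^4$. Using $Nt^{O(1)}$ queries along trajectories from $b_0$, one can compute $U_k$ and $\hat R$ such that, with probability at least $1-\alpha/(2t^4)$,*
$$\|\beta(c)\|_1\le U_k(c)\le\sqrt{K\|c\|_1\|\beta(c)\|_1}+2\eta\|c\|_1,\tag{8}$$
$$|\hat R(q,a)-R(\beta(q),a)|\le\eta\tag{9}$$
*for all $k<H$, $c\in\mathbb R^{\mathcal F_k(\Pi)}$, $q\in\mathcal F_k(\Pi)$ and $a\in\mathcal A$.*

*Proof.* Fix $k$, and put $\alpha'=\alpha/(6t^5)$. A *trial* $\omega$ picks a member of $\Pi$ uniformly, follows it for $k-1$ steps and then takes a uniformly random action. It records the member, the history $h$ and the final state $X$. For $k=0$, it takes no actions. Let $\mu$ be the law of $X$.

Assign each probe $q$ to one member of $\Pi$ from which it arises. Let $f_q(\omega)=q(h)$ if that member was picked, and let $f_q(\omega)=0$ otherwise. Then
$$\beta(q)(x)=W\,\mathbb E\big[f_q(\omega)\mathbf 1\{X=x\}\big],\tag{10}$$
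where $W=|\Pi||\mathcal A|$, or $W=|\Pi|$ if $k=0$. In either case $W\le t^5$.

*Flattening.* Run $N$ trials, and let $w_x$ be one plus the number that end at $x$. Except with probability $ne^{-t^2/8}\le\alpha'$,
$$\mu(x)/w_x\le t^2/N\qquad\text{for all }x.\tag{11}$$
Indeed, this is immediate when $N\mu(x)\le t^2$. Otherwise, a Chernoff bound gives $w_x\ge N\mu(x)/2$ except with probability $e^{-t^2/8}$.

Condition on weights satisfying (11), and define
$$\langle v,v'\rangle=(n+N)\sum_x\frac{v(x)v'(x)}{w_x}.$$
Since $\sum_xw_x=n+N$, Cauchy–Schwarz gives $\|v\|_1^2\le\langle v,v\rangle$. By (10), $|\beta(c)(x)|\le W\|c\|_1\mu(x)$. Hence (11) yields
$$\|\beta(c)\|_1^2\le\langle\beta(c),\beta(c)\rangle\le K\|c\|_1\|\beta(c)\|_1.\tag{12}$$

*Inner products.* Draw two fresh batches of $N$ trials. For probes $q,q'$, average
$$\phi(\omega,\omega')=f_q(\omega)f_{q'}(\omega')\,\mathbf 1\{X=X'\}/w_X$$
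over the $N^2$ pairs with one trial from each batch. Multiplying by $W^2(n+N)$ gives an unbiased estimate of $\langle\beta(q),\beta(q')\rangle$.

By (11), $\mathbb E\phi^2\le t^2/N$, and the conditional mean of $\phi$ given either argument is at most $t^2/N$ in absolute value. Pairs that share no trial are independent. The variance of the average is therefore at most
$$\frac1{N^2}\cdot\frac{t^2}N+\frac2N\cdot\frac{t^4}{N^2}\le\frac{3t^4}{N^3}.$$
By Chebyshev's inequality, with probability at least $13/16$ the estimate has error at most
$$\frac{4t^2W^2(n+N)}{N^{3/2}}\le4t^{12}(t^{-75}+t^{-25})\le\eta^2.$$

The same batches serve all pairs of probes. By (7), entrywise medians over $t^{O(1)}$ repetitions give a matrix $\hat\Gamma$ whose entries all have error at most $\eta^2$, except with probability $\alpha'$. Set
$$U_k(c)=\sqrt{\max\{0,\ c^\top\hat\Gamma c+\eta^2\|c\|_1^2\}}.$$
Then
$$\langle\beta(c),\beta(c)\rangle\le U_k(c)^2\le\langle\beta(c),\beta(c)\rangle+2\eta^2\|c\|_1^2,$$
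and (8) follows from (12).

*Rewards.* Extend a fresh trial by one uniformly random action $a'$. The variable $W|\mathcal A|f_q(\omega)\mathbf 1\{a'=a\}R(X,a')$ has mean $R(\beta(q),a)$ and absolute value at most $t^6$. By Hoeffding's inequality and (7), averaging $t^{O(1)}$ trials gives (9), except with probability $\alpha'$.

Over all depths, the failure probability is at most $3H\alpha'\le\alpha/(2t^4)$. ∎

### B.3 Spanning a Policy

Say that a list $\Pi$ *spans* $\pi$ if the following holds for each $k<H$. There are basic depth-$k$ probes $e_{k,1},\dots,e_{k,d}$ of members of $\Pi$, and vectors $c(h)\in\mathbb R^d$ for $h\in\mathcal H_k(\pi)$, such that the residuals
$$\xi_h=\beta_h-\sum_ic_i(h)\beta(e_{k,i})$$
satisfy
$$\sum_{h\in\mathcal H_k(\pi)}\|c(h)\|_1\le2d,\qquad\sum_{h\in\mathcal H_k(\pi)}\|\xi_h\|_1\le3dH\delta.\tag{13}$$
At depth zero we always take $e_{0,1}=1$ and $c(\emptyset)=(1,0,\dots,0)$.

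**Lemma 6.** *For every sequence of policies $\pi_1,\dots,\pi_J$, there is an $r<J$ such that $(\pi_1,\dots,\pi_r)$ spans $\pi_{r+1}$.*

*Proof.* For each $1\le k<H$, maintain an invertible matrix $Y$ with columns $y_1,\dots,y_d$, together with basic probes $e_1,\dots,e_d$ of policies seen so far. We keep the invariants
$$\|y_i\|_\infty\le1,\qquad\|By_i-\beta(e_i)\|_1\le H\delta.$$
They hold initially for $Y=\delta I$ and $e_i=0$.

Process $\pi_2,\pi_3,\dots$ in order. For the current policy $\pi$, put $c(h)=Y^{-1}z_h$. All sums over $h$ below range over $\mathcal H_k(\pi)$.

Suppose that $\sum_h|c_i(h)|\le2$ at every depth and for every $i$. Since
$$\xi_h=(\beta_h-Bz_h)+\sum_ic_i(h)\big(By_i-\beta(e_i)\big),$$
Lemma 4 and the invariants give (13). Thus $\pi$ is spanned by its predecessors.

Otherwise, choose a depth and an index with $\sum_h|c_i(h)|>2$. The function
$$q(h)=\mathbf 1\{h\in\mathcal H_k(\pi)\}\operatorname{sign}c_i(h)$$
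is a basic probe of $\pi$. Replace $e_i$ by $q$, and replace $y_i$ by $\sum_hq(h)z_h$. Lemma 4 shows that the invariants are preserved. By linearity of the determinant in column $i$, the replacement multiplies $|\det Y|$ by $\sum_h|c_i(h)|>2$.

At each depth, $|\det Y|$ starts at $\delta^d$ and never exceeds $d^d$. The total number of replacements is therefore at most
$$Hd\log_2(d/\delta)\le t^2(\log_2n+21\log_2t)\le2t^3<J-1.$$
Some policy must cause no replacement. ∎

**Lemma 7.** *Suppose that (8) and (9) hold for $\Pi$, and that $\Pi$ spans $\pi$. Then every consistent candidate satisfies $|\tilde V_H^\pi-V_H^\pi|\le\varepsilon/4$.*

*Proof.* Define the candidate's residuals using the same probes and coefficients:
$$\tilde\xi_h=\tilde\beta_h-\sum_ic_i(h)\tilde\beta(e_{k,i}).$$
In particular, $\tilde\xi_\emptyset=0$.

Fix $k\le H-2$. For $h\in\mathcal H_k(\pi)$, $a=\pi(h)$ and $o\in\mathcal O$, let $c^{h,o}\in\mathbb R^{\mathcal F_{k+1}(\Pi)}$ be the coefficient vector of the formal combination
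$$\sum_ic_i(h)\,e_{k,i}^{ao}-\sum_ic_i(hao)\,e_{k+1,i}.$$
Substituting the definitions of the residuals gives
$$\beta(c^{h,o})=\xi_{hao}-T_{ao}\xi_h,\qquad\tilde\beta(c^{h,o})=\tilde\xi_{hao}-\tilde T_{ao}\tilde\xi_h.\tag{14}$$
By (1) and (13),
$$\sum_{h,o}\|c^{h,o}\|_1\le2d(|\mathcal O|+1)\le4t^2,\qquad\sum_{h,o}\|\beta(c^{h,o})\|_1\le6t^2\delta.$$
Consistency, (8) and Cauchy–Schwarz now give
$$\sum_{h,o}\|\tilde\beta(c^{h,o})\|_1\le\sqrt{24t^4K\delta}+8t^2\eta\le15t^{-4}.$$

By the second identity in (14), and by (1) applied to the candidate, the candidate's total residual grows by at most $15t^{-4}$ per step. Hence
$$\sum_{h\in\mathcal H_k(\pi)}\|\tilde\xi_h\|_1\le15t^{-3}\qquad(k<H).$$

By (4) and (9), the two models assign rewards within $2\eta$ of each other to every probe and action. Expanding $\beta_h$ and $\tilde\beta_h$ in probes, their expected rewards at depth $k$ differ by at most
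$$\sum_{h\in\mathcal H_k(\pi)}\Big(\|\tilde\xi_h\|_1+\|\xi_h\|_1+2\eta\|c(h)\|_1\Big)\le15t^{-3}+3t^2\delta+4t\eta\le22t^{-3}.$$
Summing in (2) gives $|\tilde V_H^\pi-V_H^\pi|\le22t^{-2}$. This is at most $\varepsilon/4$ once $t_0\ge88$. ∎

### B.4 Conclusion

Each round of Algorithm 1 uses fresh samples. With probability at least $1-\alpha/2$, the conclusions of Lemma 5 therefore hold in every round. On this event, the true POMDP is always consistent.

Take the round $r$ supplied by Lemma 6. The candidate selected in that round satisfies $\tilde V_H^{\pi_{r+1}}\ge\max_\pi V_H^\pi$. Lemma 7 then gives
$$V_H^{\pi_{r+1}}\ge\max_\pi V_H^\pi-\varepsilon/4.$$

By Hoeffding's inequality, $t^{O(1)}$ further queries make all estimates in step 3 accurate with probability at least $1-\alpha/2$. Choosing the largest estimate loses at most $\varepsilon/4$. Finally,
$$|V^\pi-V_H^\pi|\le\gamma^HQ_{\max}\le\varepsilon/8$$
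for every policy. The returned policy thus has value at least $V^*-3\varepsilon/4$.

There are at most $t^4$ rounds, each using $Nt^{O(1)}$ queries. The total is $(n^{2/3}+\delta n)\,t^{O(1)}$. ∎
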